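\documentclass[fleqn,11pt]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\setlist[enumerate]{label={\rm(\roman*)}}
\newcommand{\scal}[2]{\left\langle{#1}\mid{#2}\right\rangle}
\newcommand{\menge}[2]{\big\{{#1}~\big|~{#2}\big\}}
\newcommand{\HH}{\mathcal H}
\newcommand{\GG}{\mathcal G}
\newcommand{\RR}{\mathbb R}
\newcommand{\NN}{\mathbb N}
\newcommand{\LL}{\mathrm L}
\newcommand{\Cc}{\mathrm C_c^\infty}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\dom}{\operatorname{dom}}
\newcommand{\dive}{\operatorname{div}}
\newcommand{\tv}{\operatorname{tv}}
\newcommand{\weakly}{\rightharpoonup}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{problem}[theorem]{Problem}
\theoremstyle{definition}
\newtheorem{algorithm}[theorem]{Algorithm}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

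\begin{document}
\begin{frontmatter}
\title{Weak versus Strong Dual Convergence\\
in Total Variation Proximity Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The dual variables in the proximity algorithm of Combettes, D\~ung, and
V\~u converge weakly. We show that this cannot be improved even for the
total variation on $\mathrm H_0^1(\Omega)$, where $\Omega$ is any
nonempty bounded open planar set and the norm is the Dirichlet norm. For
a suitable Lipschitz datum, the dual iterates started at zero forever
retain an arbitrarily large fraction of their initial distance to their
weak limit. By contrast, they converge strongly whenever the gradient of
the datum is continuous almost everywhere, and for all data in the image
recovery model with an elastic net term. In particular, the multipliers
of Uzawa's method for Bingham flow in a pipe converge strongly for every
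square-integrable load.
\end{abstract}

\begin{keyword}
Alternating projections \sep Bingham flow \sep duality \sep
proximity operator \sep total variation \sep weak convergence
\end{keyword}
\end{frontmatter}

\section{Introduction}

Let $\Omega$ be a nonempty bounded open subset of $\RR^2$, and equip
$\HH=\mathrm H_0^1(\Omega)$ with the scalar product
$\scal{x}{y}=\int_\Omega\nabla x\cdot\nabla y$. The gradient is then an
isometry from $\HH$ into $\LL^2(\Omega;\RR^2)$. Its adjoint $\nabla^*$
sends a field $v$ to the solution $y\in\HH$ of $\Delta y=\dive v$, so
that $\ker\nabla^*$ consists of the divergence-free fields. The total
variation of $x\in\HH$ is $\tv(x)=\int_\Omega|\nabla x|$, and evaluating
its proximity operator is the following task.

\begin{problem}
\label{prob:1}
Given $z\in\HH$,
\begin{equation}
\underset{x\in\HH}{\mathrm{minimize}}\;\;\tv(x)+\frac12\|x-z\|^2.
\end{equation}
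\end{problem}

Combettes, D\~ung, and V\~u \cite{CDV}, building on \cite{Svva10},
introduced a dual splitting method for the proximity operator of a sum of
composite functions, and they applied it to total variation image
recovery in $\mathrm H_0^1(\Omega)$. For Problem~\ref{prob:1}, without
relaxations or errors, it reads
\begin{equation}
\label{e:basic}
x_n=z-\nabla^*v_n,\qquad
v_{n+1}=\frac{v_n+\gamma_n\nabla x_n}
{\max\{1,|v_n+\gamma_n\nabla x_n|\}}.
\end{equation}
The second step is the projection onto
$K=\menge{v\in\LL^2(\Omega;\RR^2)}{|v|\leq1\text{ a.e.}}$. The main
theorem of \cite{CDV} gives strong convergence for the primal sequence
$(x_n)_{n\in\NN}$, but only weak convergence for the dual sequence
$(v_n)_{n\in\NN}$. We ask whether the second conclusion can be
strengthened in the total variation setting of that paper. Three groups
of earlier results bear on this question.
\begin{enumerate}
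\item[A)]
Norm convergence is known to fail for fixed point iterations
\cite{Gene75}, the proximal point algorithm \cite{Gule91,Baus04},
alternating projections \cite{Hund04}, and the Douglas--Rachford
algorithm \cite{Bui20}. Recent examples concern the Douglas--Rachford
algorithm for normal cones \cite{Bui26}, Ces\`aro means of alternating
projections \cite{Baus26}, and FISTA \cite{Fist26}.
\item[B)]
Projection and forward-backward methods converge in norm under
interiority, compactness, symmetry, or uniform convexity assumptions, and
in certain problems involving a lattice cone; see
\cite{Baus93,Borw15,Smms05}.
\item[C)]
Problem~\ref{prob:1} also models the flow of a Bingham fluid in a pipe.
There \eqref{e:basic} is Uzawa's method, whose classical analysis yields
strong convergence for the velocities and weak limits for the
multipliers; see \cite{Cea72} and \cite[Chapter~II]{Glow84}.
\end{enumerate}
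The examples in A) rely on a convex set or an operator built for the
purpose. In \eqref{e:basic} both are prescribed, and only the datum can
be designed. As for B), the set $K$ is not compact and has empty
interior, and $\ker\nabla^*$ has infinite dimension and codimension. We
know of no earlier result that decides whether the multipliers in C)
converge in norm.

It turns out that the answer changes between Lipschitz and continuously
differentiable data. In Section~\ref{sec:2} we construct, for each
$\varepsilon\in\left]0,1\right[$, a Lipschitz function $z$ for which
\eqref{e:basic}, started at $v_0=0$, fails to converge in norm for every
choice of steps in $[\varepsilon,2-\varepsilon]$. We also prove that norm
convergence holds as soon as $\nabla z$ is continuous almost everywhere.
In Section~\ref{sec:3} we deduce strong convergence of the multipliers in
C) for all loads in $\LL^2(\Omega)$. We then show that all the dual
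variables of the image recovery algorithm of \cite{CDV} converge
strongly, whatever the data, and that this becomes false if the $\ell^1$
term is deleted from the model.

We write $|\cdot|$ for pointwise norms and for Lebesgue measure,
$\|\cdot\|$ for Hilbert space norms, and $\|\cdot\|_1$ for $\LL^1$ norms.
The characteristic function of a set $U$ is $1_U$, the projector onto $K$
is $P_K$, and the distance to $K$ is $d_K$. Weak convergence is denoted
by $\weakly$. Finally, $J$ is the rotation of $\RR^2$ by $\pi/2$, so that
$J\nabla\psi\in\ker\nabla^*$ for every $\psi\in\HH$.

\section{Main results}
\label{sec:2}

We state the algorithm in a form that also covers the models of
Section~\ref{sec:3}. Let $(M,\mu)$ be a disjoint union of finitely many
$\sigma$-finite measure spaces, each with its own real Hilbert space of
values, and let $\GG$ be the space of square-integrable fields on $M$.
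Set $K=\menge{v\in\GG}{|v|\leq1\;\mu\text{-a.e.}}$ and
$g\colon\GG\to[0,+\infty]\colon y\mapsto\int_M|y|\,d\mu$, so that $g^*$
is the indicator function of $K$. Let $L\colon\HH\to\GG$ be a nonzero
bounded linear operator such that $L(\HH)-\dom g=\GG$, let $r\in\GG$, and
let $z\in\HH$. We consider the dual pair of problems
\begin{equation}
\label{e:pair}
\underset{x\in\HH}{\mathrm{minimize}}\;\;g(Lx-r)+\frac12\|x-z\|^2,
\qquad
\underset{v\in K}{\mathrm{minimize}}\;\;
\frac12\|z-L^*v\|^2+\scal{v}{r}.
\end{equation}
We denote by $x$ the solution to the first, and by $S$ the set of
solutions to the second. Problem~\ref{prob:1} corresponds to $M=\Omega$,
$L=\nabla$, and $r=0$.

\begin{algorithm}[{\cite[Algorithm~2.1]{CDV}}]
\label{algo:1}
Set $\rho=\|L\|^{-2}$, let $\varepsilon\in\left]0,\min\{1,\rho\}\right[$,
let $v_0\in\GG$, and let $(a_n)_{n\in\NN}$ be errors in $\GG$ such that
$\sum_n\|a_n\|<+\infty$.
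\begin{equation}
\begin{array}{l}
\operatorname{For}\;n=0,1,\ldots\\
\left\lfloor
\begin{array}{l}
x_n=z-L^*v_n\\
\gamma_n\in[\varepsilon,2\rho-\varepsilon],\quad
\lambda_n\in[\varepsilon,1]\\
\widehat v_n=v_n+\gamma_n(Lx_n-r)\\
v_{n+1}=v_n+\lambda_n(P_K\widehat v_n+a_n-v_n).
\end{array}
\right.
\end{array}
\end{equation}
\end{algorithm}

By \cite[Theorem~2.2]{CDV}, there exists $v\in S$ such that
\begin{equation}
\label{e:cdv}
v_n\weakly v\qquad\text{and}\qquad x_n\to x=z-L^*v.
\end{equation}
By strict convexity and the first-order optimality condition, every
$w\in S$ satisfies
\begin{equation}
\label{e:opt}
z-L^*w=x\qquad\text{and}\qquad
(\forall\gamma>0)\quad w=P_K\big(w+\gamma(Lx-r)\big).
\end{equation}
In particular, $Lx=r$ almost everywhere on $\{|w|<1\}$. We call a run of
the algorithm \emph{exact} if $v_0\in K$ and $a_n\equiv0$. Its iterates
$v_n$ then lie in $K$.

Our first theorem is the counterexample.

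\begin{theorem}
\label{t:weak}
Let $\varepsilon$ and $\delta$ be in $\left]0,1\right[$. Then there exist
$\tau>0$ and a $2$-Lipschitz function $z\in\HH$, with
$0<\|z\|\leq\delta$, that have the following property. For every exact
run of Algorithm~\ref{algo:1} on Problem~\ref{prob:1} with
$\|v_0\|\leq\tau$, $\gamma_n\in[\varepsilon,2-\varepsilon]$, and
$\lambda_n\in[\varepsilon,1]$, the weak limit $v$ satisfies
\begin{equation}
\label{e:noprogress}
(\forall n\in\NN)\quad\|v_n-v\|\geq(1-\delta)\|v_0-v\|>0.
\end{equation}
\end{theorem}

In an exact run we always have $\|v_n-v\|\leq\|v_0-v\|$, so
\eqref{e:noprogress} is essentially the worst possible behavior. The
second theorem shows that the datum cannot be taken of class
$\mathrm C^1$.

\begin{theorem}
\label{t:strong}
Suppose that $z=\nabla^*u$ for some $u\in\LL^2(\Omega;\RR^2)$ with a
representative that is continuous at almost every point of $\Omega$. This
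is the case, with $u=\nabla z$, if $z\in\HH\cap\mathrm C^1(\Omega)$. Then
$(v_n)_{n\in\NN}$ converges strongly in every run of
Algorithm~\ref{algo:1} on Problem~\ref{prob:1}.
\end{theorem}

We first record some general properties of the iteration.

\begin{lemma}
\label{l:fejer}
In the setting of \eqref{e:pair}, the following hold.
\begin{enumerate}
\item
\label{l:fejeri}
Given an exact run, set $q_n=\lambda_n(\widehat v_n-P_K\widehat v_n)$ and
$\Pi_n=\sum_{l<n}q_l$. Then
\begin{equation}
\label{e:sum}
v_n=v_0+\sum_{l<n}\lambda_l\gamma_l(Lx_l-r)-\Pi_n.
\end{equation}
For every $w\in S$, the sequence $(\|v_n-w\|)_{n\in\NN}$ is nonincreasing
and
\begin{equation}
\label{e:summable}
\sum_{n\in\NN}\|x_n-x\|^2<+\infty,\qquad
\sum_{n\in\NN}\int_M(1-|w|)|q_n|\,d\mu<+\infty.
\end{equation}
\item
\label{l:fejerii}
If $(v_n)_{n\in\NN}$ converges strongly in every exact run, then it does
so in every run.
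\end{enumerate}
\end{lemma}

\begin{proof}
\ref{l:fejeri}: We obtain \eqref{e:sum} by summing
$v_{n+1}-v_n=\lambda_n\gamma_n(Lx_n-r)-q_n$. Fix $n$, and set
$\widehat w=w+\gamma_n(Lx-r)$ and $y=P_K\widehat v_n$. Since
$\widehat v_n-\widehat w=v_n-w-\gamma_nLL^*(v_n-w)$ and
$L^*(v_n-w)=x-x_n$,
\[
\|\widehat v_n-\widehat w\|^2\leq
\|v_n-w\|^2-\gamma_n(2-\gamma_n/\rho)\|x_n-x\|^2.
\]
By \eqref{e:opt}, $\scal{\widehat w-w}{y-w}\leq0$. Hence
\[
\|\widehat v_n-\widehat w\|^2
\geq\|y-w\|^2+2\scal{(\widehat v_n-y)-(\widehat w-w)}{y-w}
\geq\|y-w\|^2+2\scal{\widehat v_n-y}{y-w}.
\]
Wherever $\widehat v_n\neq y$, we have $|y|=1$ and $\widehat v_n-y$ is a
positive multiple of $y$. The last scalar product is therefore at least
$\int_M(1-|w|)|\widehat v_n-y|\,d\mu$. By convexity of $\|\cdot\|^2$,
\[
\|v_{n+1}-w\|^2\leq\|v_n-w\|^2-\frac{\varepsilon^3}{\rho}\|x_n-x\|^2
-2\int_M(1-|w|)|q_n|\,d\mu,
\]
and the claims follow.

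\ref{l:fejerii}: A general run has the form
$v_{n+1}=R_nv_n+\lambda_na_n$, where $R_n$ is nonexpansive. Moreover,
$d_K(v_{n+1})\leq(1-\varepsilon)d_K(v_n)+\|a_n\|$, so $d_K(v_n)\to0$. For
each $N$, the exact run started at time $N$ from $P_Kv_N$, with the same
parameters, converges strongly. It stays within
$d_K(v_N)+\sum_{l\geq N}\|a_l\|$ of $(v_n)_{n\geq N}$. Thus
$(v_n)_{n\in\NN}$ is a Cauchy sequence.
\end{proof}

\subsection{Construction of the counterexample}

As in \cite{Gene75,Hund04}, we shall make the iterates turn through
infinitely many orthogonal directions by angles whose squares are
summable. Here these directions are shear flows at finer and finer
scales. Each turn is forced by a family of thin strips on which $z$ is
steep: since a field in $K$ has modulus at most $1$ on the strips, the
flux of its divergence-free part across them is bounded on one side. The
shear flows and the strips are both localized plane waves, a standard
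device in the theory of microstructure \cite{Mull99}.

\begin{lemma}
\label{l:waves}
Let $U\subset\Omega$ be nonempty and open, let $t$ be a locally constant
field of unit vectors on $U$, and let $s$ and $m$ be in
$\left]0,1\right[$.
\begin{enumerate}
\item
\label{l:wavesi}
There exist $\psi\in\Cc(U)$ and an open set $O\subset U$ such that
$|U\smallsetminus O|\leq m$, $|\psi|\leq s$, $|\nabla\psi|\leq2$, and, on
$O$, $\nabla\psi$ is locally constant and equal to $\pm t$.
\item
\label{l:wavesii}
There exist $\zeta$, $\varphi$, and $\nu$ in $\Cc(U)$, and
$\chi\colon U\to[-1/4,1]$, such that
\begin{align}
&\zeta\neq0,\quad|\supp\zeta|\leq m,\quad
|\nabla\zeta-\chi t|\leq s/2,\label{e:wall1}\\
&\nu\geq0,\quad\int_U\nu\leq2|\Omega|,\quad
\nabla\zeta=t\;\text{ on }\{\nu>0\},\quad
\int_U|t-\nu t+\nabla\varphi|\leq s.\label{e:wall2}
\end{align}
\end{enumerate}
\end{lemma}

\begin{proof}
For a $1$-periodic function $F$ and $\ell>0$, write
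$F_\ell(\xi)=F(t(\xi)\cdot\xi/\ell)$ for $\xi\in U$. If $F$ is bounded
and measurable, then $F_\ell\weakly\int_0^1F$ in $\LL^2(U)$ as
$\ell\downarrow0$. If $F$ is smooth and $\kappa\in\Cc(U)$, then
\begin{equation}
\label{e:wave}
\nabla(\ell\kappa F_\ell)=\kappa(F')_\ell\,t+\ell F_\ell\nabla\kappa,
\end{equation}
and the last term tends to $0$ uniformly. Choose $\kappa_0\neq0$ and
$\kappa$ in $\Cc(U)$, with values in $[0,1]$, such that
$\int_U(1-\kappa_0)\leq\min\{s,m\}/2$ and $\kappa=1$ on an open set
$V\supset\supp\kappa_0$. Note that $|U\smallsetminus V|\leq m/2$.

\ref{l:wavesi}: Let $F$ be a smoothed periodic sawtooth, with $|F'|\leq1$
everywhere and $|F'|=1$ on an open periodic set $I$ such that
$|\Omega|\,|[0,1]\smallsetminus I|<m/2$. For small $\ell$, take
$\psi=\ell\kappa F_\ell$ and
$O=\menge{\xi\in V}{t(\xi)\cdot\xi/\ell\in I}$.

\ref{l:wavesii}: Take $F^0\in\Cc(\RR)$ whose derivative has values in
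$[-1/4,1]$ and equals $1$ on some interval. Periodizing
$\theta F^0(\cdot/\theta)$ for small $\theta>0$ gives a smooth
$1$-periodic function $F$ with the same two properties and with
$|\Omega|\,|[0,1]\cap\supp F|<m$. Let $G$ be a smooth $1$-periodic
function such that $1+G'$ is nonnegative and vanishes outside $\{F'=1\}$.
Set
\[
\zeta=\ell\kappa F_\ell,\qquad\chi=\kappa(F')_\ell,\qquad
\varphi=\ell\kappa_0G_\ell,\qquad\nu=\kappa_0(1+G')_\ell.
\]
By \eqref{e:wave}, $\nabla\zeta=t$ on $\{\nu>0\}$, and
$t-\nu t+\nabla\varphi=(1-\kappa_0)t+\ell G_\ell\nabla\kappa_0$. As
$\ell\downarrow0$, we have $\int_U\nu\to\int_U\kappa_0>0$ and
$\limsup|\supp\zeta|<m$. Thus \eqref{e:wall1} and \eqref{e:wall2} hold
for small $\ell$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:weak}]
Let $0<\eta<\min\{1,|\Omega|\}$; it will be chosen small at the end. The
letter $C$ stands for constants that depend only on $|\Omega|$.

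\medskip\noindent\emph{Step 1: The datum.}
Choose positive integers $(N_k)_{k\in\NN}$ such that
$\sum_k1/N_k\leq\eta$. Divide $\NN$ into consecutive blocks, called
stages, stage $k$ having $N_k$ elements. If $j$ is the element of rank
$l\in\{0,\ldots,N_k-1\}$ in stage $k$, set $\alpha_j=\pi/(2N_k)$,
$\theta_j=l\alpha_j$, and $s_j=2^{-j-3}\eta$. Then
\begin{equation}
\label{e:small}
\sum_{j\in\NN}\alpha_j^2\leq3\eta,\qquad
\sum_{j\in\NN}s_j\leq\eta,\qquad s_j\leq\frac18.
\end{equation}

We define smooth divergence-free fields $b_k$ and decreasing open sets
$U_j$ by induction, in such a way that $b_k$ is a locally constant unit
field on $U_j$ whenever $j$ is in stage $k$. We start from $U_0=\Omega$
and the constant field $b_0=(1,0)$. At an index $j$ of stage $k$, we
proceed as follows.
\begin{itemize}
\item[(a)]
Choose $m_j\in\left]0,2^{-j-1}\eta\right]$ such that
$2\sqrt{m_j}\,\|\varphi_i\|\leq2^{i-j}\varepsilon s_i$ for every $i<j$.
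\item[(b)]
If $j$ is the first index of its stage, apply
Lemma~\ref{l:waves}\ref{l:wavesi} to $(U_j,b_k,s_j,m_j/2)$, call the
resulting open set $O_j$, and put $b_{k+1}=J\nabla\psi$. Otherwise, put
$O_j=U_j$. In both cases, $(b_k,b_{k+1})$ is a locally constant
orthonormal pair on $O_j$.
\item[(c)]
Define on $\Omega$ the fields
\[
u_j=(\cos\theta_j)b_k+(\sin\theta_j)b_{k+1},\qquad
t_j=-(\sin\theta_j)b_k+(\cos\theta_j)b_{k+1}.
\]
Apply Lemma~\ref{l:waves}\ref{l:wavesii} to $(O_j,t_j,s_j,m_j/2)$ to
obtain $\zeta_j$, $\varphi_j$, $\nu_j$, and $\chi_j$. Put
$Z_j=\supp\zeta_j$ and $U_{j+1}=O_j\smallsetminus Z_j$.
\end{itemize}
Since $|U_j\smallsetminus U_{j+1}|\leq m_j$, none of these open sets is
empty, and $U_\infty=\bigcap_jU_j$ satisfies
$|\Omega\smallsetminus U_\infty|\leq\eta$. The compact sets $Z_j$ are
pairwise disjoint. We have $|b_k|\leq2$, and $b_k\weakly0$ because the
functions $\psi$ in (b) tend to $0$ uniformly. For every $j$, including
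the last index of a stage,
\begin{equation}
\label{e:turn}
u_{j+1}=(\cos\alpha_j)u_j+(\sin\alpha_j)t_j.
\end{equation}

The function $c_i=1-s_i-(b_0\cdot t_i)/4$ is locally constant on $O_i$,
where its values lie in $[5/8,5/4]$. Define
\begin{equation}
z_j=-\sum_{i\leq j}c_i\zeta_i\in\Cc(\Omega)
\qquad\text{and}\qquad z=-\sum_{i\in\NN}c_i\zeta_i.
\end{equation}
The terms are nonzero, their supports are disjoint, and their gradients
are bounded by $(5/4)(17/16)<2$. Hence the series converges pointwise and
in $\HH$, $z$ is $2$-Lipschitz, and $0<\|z\|\leq2\sqrt\eta$. Furthermore,
(a) gives
\begin{equation}
\label{e:tail}
z\neq z_j\qquad\text{and}\qquad
\|\varphi_j\|\,\|z-z_j\|\leq\varepsilon s_j.
\end{equation}

\medskip\noindent\emph{Step 2: Approximate dual solutions.}
Let $i\leq j$, with $i$ in stage $k$. Each of the fields
$b_{k+2},b_{k+3},\ldots$ has compact support in $U_{i+1}$, and so it
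vanishes near $Z_i$. It follows that $u_j$ is locally constant near
$Z_i$. On $Z_i$, the product $u_j\cdot t_i$ equals
$\sin(\theta_j-\theta_i)$, $\cos\theta_j\cos\theta_i$, or $0$, according
as $j$ lies in stage $k$, in stage $k+1$, or in a later stage. In each
case,
\begin{equation}
\label{e:sign}
|u_j|\leq1\quad\text{and}\quad0\leq u_j\cdot t_i\leq1
\quad\text{on }Z_i.
\end{equation}
Set $y_j=(u_j-b_0)/4$ and
\begin{equation}
\label{e:w}
w_j=y_j-\sum_{i\leq j}
\Big((y_j\cdot Jt_i)J\nabla\zeta_i+c_i\nabla\zeta_i\Big).
\end{equation}
The field $y_j$ is divergence-free. So is
$(y_j\cdot Jt_i)J\nabla\zeta_i$, because its scalar factor is locally
constant near $Z_i$. Therefore
\begin{equation}
\label{e:wz}
\nabla^*w_j=z_j.
\end{equation}

We claim that $w_j\in K$. Outside $\bigcup_{i\leq j}Z_i$ we have
$w_j=y_j$, and $|y_j|\leq(2\sqrt2+1)/4<1$ everywhere. On $Z_i$, where
$i\leq j$, only the $i$th term of the sum is present and $|y_j|\leq1/2$.
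By \eqref{e:wall1}, $w_j$ differs there by at most
$(1/2+5/4)s_i/2\leq s_i$ from
\begin{equation}
\label{e:model}
y_j-\chi_i\big((y_j\cdot Jt_i)Jt_i+c_it_i\big)
=(1-\chi_i)y_j-\chi_i\Big(1-s_i-\frac{u_j\cdot t_i}{4}\Big)t_i.
\end{equation}
If $0\leq\chi_i\leq1$, this vector has modulus at most $1-s_i$ by
\eqref{e:sign}. If $-1/4\leq\chi_i<0$, its modulus is at most
$5/8+1/4\leq1-s_i$. The claim is proved. Since $z_j\to z$, \eqref{e:wz}
now shows that the dual optimal value in \eqref{e:pair} is $0$. Hence
$x=0$.

On $\{\nu_j>0\}$ we have $\nabla\zeta_j=t_j$ and $u_j\cdot t_j=0$. The
computation in \eqref{e:model} then gives $w_j=-(1-s_j)t_j$ on this set.
Consequently, every $w\in K$ satisfies $(w-w_j)\cdot t_j\geq-s_j$ there.
Write $t_j=\nu_jt_j-\nabla\varphi_j+(t_j-\nu_jt_j+\nabla\varphi_j)$ on
$O_j$. From \eqref{e:wall2}, \eqref{e:wz}, and $|w-w_j|\leq2$, we obtain
the one-sided flux bound
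\begin{equation}
\label{e:flux}
(\forall w\in K)\quad\int_{O_j}(w-w_j)\cdot t_j\geq
-(2|\Omega|+2)s_j-\|\varphi_j\|\,\|\nabla^*w-z_j\|.
\end{equation}

\medskip\noindent\emph{Step 3: Passing from $w_j$ to $w_{j+1}$.}
Write $w_{j+1}-w_j=h_j+h_j'$, where
$h_j=\frac14(\sin\alpha_j)1_{O_j}t_j$. By \eqref{e:w},
\begin{multline*}
h_j'=(y_{j+1}-y_j-h_j)
-\sum_{i\leq j}\big((y_{j+1}-y_j)\cdot Jt_i\big)J\nabla\zeta_i\\
-\Big((y_{j+1}\cdot Jt_{j+1})J\nabla\zeta_{j+1}
+c_{j+1}\nabla\zeta_{j+1}\Big).
\end{multline*}
By \eqref{e:turn}, the first term has modulus at most $\alpha_j^2$ on
$O_j$, and it equals $y_{j+1}-y_j$ elsewhere. The sets
$\Omega\smallsetminus O_j$ and $Z_0,\ldots,Z_j$ are all contained in
$\Omega\smallsetminus U_{j+1}$. Hence
\begin{equation}
\label{e:rem}
|h_j'|\leq\alpha_j^2+3|y_{j+1}-y_j|\,1_{\Omega\smallsetminus U_{j+1}}
+2\cdot1_{Z_{j+1}}.
\end{equation}
Let $\xi\in U_i\smallsetminus U_{i+1}$, with $i$ in stage $k$. The middle
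term of \eqref{e:rem} vanishes at $\xi$ when $j<i$. When $j\geq i$,
$u_j(\xi)$ is a combination of $b_k(\xi)$ and $b_{k+1}(\xi)$ alone, and
each of the two coefficients has total variation at most $2$ as a
function of $j$. Thus $\sum_{j\geq i}|y_{j+1}(\xi)-y_j(\xi)|\leq2$.
Summing and integrating \eqref{e:rem} yields
\begin{equation}
\label{e:remsum}
\sum_{j\in\NN}\|h_j'\|_1\leq3\eta|\Omega|+6\eta+2\eta.
\end{equation}

Now let $w\in K$ be such that
\begin{equation}
\label{e:discrepancy}
\|z-\nabla^*w\|\leq\frac2\varepsilon\|z-z_j\|.
\end{equation}
Then $\|\varphi_j\|\,\|\nabla^*w-z_j\|\leq3s_j$ by \eqref{e:tail}, and
\eqref{e:flux} gives $\scal{w-w_j}{h_j}\geq-Cs_j$. Since
$|w-w_{j+1}|\leq2$, we have
$|w-w_{j+1}|^2\leq|w-w_j-h_j|^2+4|h_j'|$ pointwise. Therefore
\begin{equation}
\label{e:switch}
\|w-w_{j+1}\|^2\leq\|w-w_j\|^2+E_j,\quad\text{where}\quad
E_j=Cs_j+|\Omega|\alpha_j^2+4\|h_j'\|_1.
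\end{equation}
By \eqref{e:small} and \eqref{e:remsum}, $\sum_jE_j\leq C\eta$.

\medskip\noindent\emph{Step 4: The iterates follow $(w_j)_{j\in\NN}$.}
Set $\tau=\sqrt\eta$ and consider a run as in the statement. We use the
monotonicity argument behind the discrepancy principle for the Landweber
iteration \cite[Chapter~6]{Engl96}. Since
$\nabla^*(v_n-w_j)=z-z_j-x_n$,
\begin{align*}
\|\widehat v_n-w_j\|^2
&=\|v_n-w_j\|^2+2\gamma_n\scal{z-z_j}{x_n}
-\gamma_n(2-\gamma_n)\|x_n\|^2\\
&\leq\|v_n-w_j\|^2
+\gamma_n\|x_n\|\big(2\|z-z_j\|-\varepsilon\|x_n\|\big).
\end{align*}
As $w_j\in K$, it follows that $\|v_{n+1}-w_j\|\leq\|v_n-w_j\|$ whenever
$w=v_n$ violates \eqref{e:discrepancy}.

Put $n_{-1}=0$, and let $n_j$ be the first $n\geq n_{j-1}$ for which
$w=v_n$ satisfies \eqref{e:discrepancy}. It exists because $x_n\to0$ and
$z\neq z_j$. The distance to $w_j$ does not increase from time $n_{j-1}$
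to time $n_j$, and \eqref{e:switch} applies at time $n_j$. Since $y_0=0$,
we have $\|w_0\|\leq2\sqrt\eta$. By induction,
\[
\|v_{n_j}-w_j\|^2\leq\|v_0-w_0\|^2+\sum_{i<j}E_i\leq C\eta.
\]
In addition, $\|w_j-y_j\|\leq2\sqrt\eta$, since both fields lie in $K$
and they agree on $U_\infty$. Let $n(k)$ be the value of $n_j$ at the
first index $j$ of stage $k$. There $u_j=b_k$, and so
\begin{equation}
\label{e:track}
(\forall k\in\NN)\quad
\Big\|v_{n(k)}-\frac{b_k-b_0}{4}\Big\|\leq C\sqrt\eta.
\end{equation}

The fields $b_k$ and $b_{k+1}$ are pointwise orthonormal on $U_\infty$.
For small $\eta$, \eqref{e:track} therefore forces $n(k+1)>n(k)$. Letting
$k\to+\infty$ in \eqref{e:track} and using $b_k\weakly0$, we get
$\|v+b_0/4\|\leq C\sqrt\eta$. Hence
\[
\Big|\,\|v_0-v\|-\frac{\sqrt{|\Omega|}}{4}\Big|\leq C\sqrt\eta
\qquad\text{and}\qquad
\|v_{n(k)}-v\|\geq\frac{\sqrt{|\Omega|-\eta}}{4}-C\sqrt\eta.
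\]
By Lemma~\ref{l:fejer}\ref{l:fejeri}, the sequence
$(\|v_n-v\|)_{n\in\NN}$ is nonincreasing, so the last lower bound holds
for every $n$. Taking $\eta$ small in terms of $\delta$ and $|\Omega|$
gives \eqref{e:noprogress} and $\|z\|\leq\delta$.
\end{proof}

\begin{remark}
Suppose that $\gamma_n\equiv1$ and $\lambda_n\equiv1$. Then
$v_{n+1}=P_KP_Av_n$, where $A=\nabla z+\ker\nabla^*$. Thus the phenomenon
discovered by Hundal \cite{Hund04} occurs for alternating projections
between the pointwise unit ball and a translate of the space of
divergence-free fields. For any admissible parameters, the iterates in
Theorem~\ref{t:weak} are uniformly bounded. Hence no subsequence of them
converges in $\LL^1$, in measure, or almost everywhere.
\end{remark}

\subsection{Strong convergence for regular data}

Let us call an open disc $B\subset\Omega$ \emph{slack} if some $w\in S$
satisfies $\operatorname{ess\,sup}_B|w|<1$. The regularity of the datum
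enters only through the next lemma, which relies on planar stream
functions.

\begin{lemma}
\label{l:slack}
Let $z$ be as in Theorem~\ref{t:strong} and let $v\in S$. Then almost
every point of $\{|v|<1\}$ is the center of a slack disc.
\end{lemma}

\begin{proof}
Set $\sigma=v+\nabla x$. By \eqref{e:opt}, $\nabla^*\sigma=z$, and
$\sigma=v$ almost everywhere on $\{|v|<1\}$. It therefore suffices to
treat a Lebesgue point $\xi_0$ of $\sigma$ at which $u$ is continuous and
$|\sigma(\xi_0)|=1-3s$ with $s>0$. Let $B_R$ be the open disc of center
$\xi_0$ and radius $R$, and set $\widetilde u=u-u(\xi_0)+\sigma(\xi_0)$.
For small $R$, we have $B_R\subset\Omega$ and $|\widetilde u|\leq1-2s$ on
$B_R$. The field $\sigma-\widetilde u$ is divergence-free. Hence it
equals $J\nabla\psi$ on $B_R$ for some $\psi\in\mathrm H^1(B_R)$, and
\[
\int_{B_R}|\nabla\psi|\leq\int_{B_R}|\sigma-\sigma(\xi_0)|
+\int_{B_R}|u-u(\xi_0)|=o(R^2)\quad\text{as }R\downarrow0.
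\]
By Fubini's theorem, there is $R'\in\left]R/2,R\right[$ such that the
trace of $\psi$ on $\partial B_{R'}$ is absolutely continuous, with
oscillation at most
$\int_{\partial B_{R'}}|\nabla\psi|\leq(2/R)\int_{B_R}|\nabla\psi|=o(R)$.
Taking $R$ small and adding a constant to $\psi$, we may assume that
$|\psi|\leq sR'/2$ on $\partial B_{R'}$.

On $B_{R'}$, define
\[
\beta(\xi)=s\max\{0,|\xi-\xi_0|-R'/2\}\qquad\text{and}\qquad
\widetilde\psi=\max\{-\beta,\min\{\psi,\beta\}\}.
\]
Then $\widetilde\psi-\psi\in\mathrm H_0^1(B_{R'})$. Extend it by zero,
and set $\widetilde\sigma=\sigma+J\nabla(\widetilde\psi-\psi)$, so that
$\nabla^*\widetilde\sigma=z$. At almost every point, either
$\widetilde\sigma=\sigma$, or
$\widetilde\sigma=\widetilde u\pm J\nabla\beta$ and
$|\widetilde\sigma|\leq1-s$. Hence
$d_K(\widetilde\sigma)\leq d_K(\sigma)$, and $w=P_K\widetilde\sigma$
satisfies
\[
\|z-\nabla^*w\|\leq\|\widetilde\sigma-w\|\leq d_K(\sigma)
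\leq\|\sigma-v\|=\|x\|=\|z-\nabla^*v\|.
\]
Thus $w\in S$. On $B_{R'/2}$ we have $\widetilde\psi=0$, and so
$|w|=|\widetilde u|\leq1-2s$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:strong}]
By Lemma~\ref{l:fejer}\ref{l:fejerii}, we may assume that the run is
exact. Set $d_n=v_n-v$. Then $|d_n|\leq2$ and $d_n\weakly0$. Hence the
integral of $d_n$ against the $n$th term of any relatively compact
sequence in $\LL^1$ tends to $0$. Set
$X_n=\sum_{l<n}\lambda_l\gamma_l(x_l-x)$. By \eqref{e:summable},
$\|X_n\|=O(\sqrt n)$, and there is an infinite set $\mathbb I\subset\NN$
along which $\sqrt n\,\|x_n-x\|\to0$. Since $(\|d_n\|)_{n\in\NN}$ is
nonincreasing, it suffices to show that $d_n\to0$ along $\mathbb I$.

On $\{|v|=1\}$ we use strict convexity, as in \cite{Visi84}. There
$|d_n|^2\leq-2d_n\cdot v$, and so
\begin{equation}
\label{e:extreme}
\int_{\{|v|=1\}}|d_n|^2\to0.
\end{equation}

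On a slack disc $B$ we use an argument of div--curl type \cite{Mura78}.
By \eqref{e:opt}, $\nabla x=0$ on $B$, and by \eqref{e:summable},
$(\Pi_n)_{n\in\NN}$ converges in $\LL^1(B)$. Let $\widetilde X_n$ be
$X_n$ minus its mean over $B$. By \eqref{e:sum},
\[
\nabla\widetilde X_n=v_n-v_0+\Pi_n\quad\text{on }B.
\]
The Poincar\'e inequality shows that $(\widetilde X_n)_{n\in\NN}$ is
bounded in $\mathrm W^{1,1}(B)$, hence relatively compact in $\LL^1(B)$.
Let $0\leq\kappa\in\Cc(B)$. The Poincar\'e inequality in $\LL^2(B)$ gives
$\|\kappa\widetilde X_n\|=O(\sqrt n)$ in $\HH$. As $\nabla^*d_n=x-x_n$,
\[
\int_B\kappa|d_n|^2=
\int_Bd_n\cdot\big(\kappa(v_0-v-\Pi_n)-\widetilde X_n\nabla\kappa\big)
+\big\langle x-x_n\mid\kappa\widetilde X_n\big\rangle.
\]
The first term on the right tends to $0$ by compactness, and the second
tends to $0$ along $\mathbb I$.

Let $O$ be the union of all slack discs. We have shown that, along
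$\mathbb I$, $d_n\to0$ in $\LL^2$ on every compact subset of $O$. Since
$|d_n|\leq2$, the same holds on $O$. By Lemma~\ref{l:slack}, $O$ and
$\{|v|=1\}$ cover $\Omega$ up to a null set, and \eqref{e:extreme}
completes the proof.
\end{proof}

\section{Applications}
\label{sec:3}

We now turn to two models in which Algorithm~\ref{algo:1} is used.

\subsection{Bingham flow in a pipe}

With the viscosity and the yield stress normalized to $1$, the axial
velocity of a Bingham fluid in a pipe of cross section $\Omega$ solves
the following problem \cite[Chapter~II]{Glow84}.

\begin{problem}
\label{prob:bingham}
Given a load $f\in\mathrm H^{-1}(\Omega)$,
\begin{equation}
\underset{x\in\HH}{\mathrm{minimize}}\;\;
\frac12\int_\Omega|\nabla x|^2+\tv(x)-f(x).
\end{equation}
\end{problem}

This is Problem~\ref{prob:1} with $-\Delta z=f$. The iteration
\eqref{e:basic} becomes Uzawa's method
\begin{equation}
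\label{e:uzawa}
x_n\in\HH,\quad-\Delta x_n=f+\dive v_n,\qquad
v_{n+1}=P_K(v_n+\gamma_n\nabla x_n),
\end{equation}
in which $v_n$ approximates the plastic part of the stress.

\begin{corollary}
Let $\varepsilon\in\left]0,1\right[$ and let $(\gamma_n)_{n\in\NN}$ lie
in $[\varepsilon,2-\varepsilon]$. If $f\in\LL^2(\Omega)$, then the
multipliers in \eqref{e:uzawa} converge strongly in
$\LL^2(\Omega;\RR^2)$ for every $v_0$. On the other hand, there exists
$f\in\mathrm H^{-1}(\Omega)$, the divergence of a bounded field, for
which they do not converge strongly when $v_0=0$.
\end{corollary}

\begin{proof}
Bourgain and Brezis \cite[Theorem~1]{Bour03} proved that every
square-integrable function of mean zero on the two-dimensional torus is
the divergence of a continuous field. Extend $f\in\LL^2(\Omega)$ to a
square-integrable function of mean zero on a large square. We obtain a
bounded continuous field $u$ such that $-\dive u=f$ in $\Omega$, that is,
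$z=\nabla^*u$. Theorem~\ref{t:strong} gives the first claim. For the
second, take $f=-\dive\nabla z$ with $z$ as in Theorem~\ref{t:weak}.
\end{proof}

\subsection{Image recovery with an elastic net}

The recovery model of \cite[Problem~3.4]{CDV} combines the total
variation with nonsmooth data terms and an elastic net.

\begin{problem}
\label{prob:net}
Let $(e_k)_{k\in\NN}$ be an orthonormal basis of $\HH$, and let
$\omega_1,\ldots,\omega_{p+2}$ be positive weights with sum $1$. For
$1\leq i\leq p$, let $T_i$ be a nonzero bounded linear operator from
$\HH$ to a real Hilbert space $\GG_i$, and let $r_i\in\GG_i$. The task is
to
\begin{equation}
\label{e:net}
\underset{x\in\HH}{\mathrm{minimize}}\;\;
\sum_{i=1}^p\omega_i\|T_ix-r_i\|
+\omega_{p+1}\sum_{k\in\NN}|\scal{x}{e_k}|
+\omega_{p+2}\tv(x)+\frac12\|x\|^2.
\end{equation}
\end{problem}

To put this in the form \eqref{e:pair}, let $M$ be the disjoint union of
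$p$ atoms of masses $\omega_1,\ldots,\omega_p$, of $\NN$ with
$\omega_{p+1}$ times the counting measure, and of $\Omega$ with
$\omega_{p+2}$ times Lebesgue measure. Take $z=0$,
$r=(r_1,\ldots,r_p,0,0)$, and
\[
L\colon x\mapsto
\big(T_1x,\ldots,T_px,(\scal{x}{e_k})_{k\in\NN},\nabla x\big).
\]
Then $L(\HH)-\dom g=\GG$, because the component of $L$ on $\NN$ maps onto
$\ell^2(\NN)$ and the other pieces of $M$ have finite measure. Moreover,
$\|L\|\leq\max\{1,\|T_1\|,\ldots,\|T_p\|\}$. Hence
\cite[Algorithm~3.5]{CDV} is an instance of Algorithm~\ref{algo:1}.

An $\ell^1$ penalty is known to force norm convergence of the primal
iterates of thresholding methods \cite{Daub04}. The next result shows
that it also does so for all the dual variables here, including those
attached to the other terms.

\begin{theorem}
\label{t:net}
In every run of Algorithm~\ref{algo:1} on Problem~\ref{prob:net},
$(v_n)_{n\in\NN}$ converges strongly.
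\end{theorem}

\begin{proof}
By Lemma~\ref{l:fejer}\ref{l:fejerii}, we may assume that the run is
exact. Set $d_n=v_n-v$ and $\Gamma_n=\sum_{l<n}\lambda_l\gamma_l$. Write
$v(k)$ for the value of $v$ at the point $k$ of the piece $\NN$. The set
$I=\menge{k\in\NN}{|v(k)|>1/2}$ is finite. Decompose
$\sum_{l<n}\lambda_l\gamma_lx_l=F_n+Y_n$, where $F_n$ lies in the span of
$(e_k)_{k\in I}$ and $Y_n$ is orthogonal to it. Then \eqref{e:sum} reads
\begin{equation}
\label{e:split}
v_n=v_0+(LF_n-\Gamma_nr)+LY_n-\Pi_n.
\end{equation}
For $k\notin I$, this gives $\scal{Y_n}{e_k}=v_n(k)-v_0(k)+\Pi_n(k)$. By
\eqref{e:summable}, the sequences $(\Pi_n(k))_{k\notin I}$ are bounded in
$\ell^1$, hence in $\ell^2$. Thus $(Y_n)_{n\in\NN}$ is bounded, and
$C=\sup_n\|LY_n\|$ is finite.

Fix $s\in\left]0,1/2\right]$. Let $Q$ be the multiplication by the
characteristic function of $\{|v|\leq1-s\}$, and set
$m=\mu(\{|v|>1/2\})<+\infty$. On $\{|v|>1-s\}$ we have
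$|d_n|^2=|v_n|^2-|v|^2-2d_n\cdot v\leq2s-2d_n\cdot v$. Since
$d_n\weakly0$,
\begin{equation}
\label{e:near}
\limsup\|d_n-Qd_n\|^2\leq2sm.
\end{equation}
By \eqref{e:summable}, $(Q\Pi_n)_{n\in\NN}$ is a Cauchy sequence in
$\LL^1(\mu)$. For every $N$,
\[
|\scal{d_n}{Q\Pi_n}|\leq|\scal{d_n}{Q\Pi_N}|+2\|Q(\Pi_n-\Pi_N)\|_1,
\]
and therefore $\scal{d_n}{Q\Pi_n}\to0$. Next, the fields
$f_n=Q(LF_n-\Gamma_nr)$ lie in a fixed finite-dimensional subspace of
$\GG$, and by \eqref{e:split} they are bounded in the normed space
$\LL^2(\mu)+\LL^1(\mu)$. They thus form a relatively compact set in
$\GG$, so $\scal{d_n}{f_n}\to0$. Finally, \eqref{e:split} and
$L^*d_n=x-x_n$ give
\[
\|Qd_n\|^2=\scal{d_n}{Q(v_0-v)+f_n-Q\Pi_n}
+\scal{x-x_n}{Y_n}-\scal{d_n-Qd_n}{LY_n}.
\]
The first two terms on the right tend to $0$. In view of \eqref{e:near},
$\limsup\|d_n\|^2\leq2sm+C\sqrt{2sm}$. Since neither $m$ nor $C$ depends
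on $s$, we conclude by letting $s\downarrow0$.
\end{proof}

Theorem~\ref{t:net} holds however small $\omega_{p+1}>0$ may be. It fails
when the $\ell^1$ term is removed, even with a single scalar measurement.

\begin{corollary}
Let $\varepsilon\in\left]0,1\right[$. Then there exist a nonzero bounded
linear functional $T$ on $\HH$ and $r_1\in\RR$ with the following
property. Apply Algorithm~\ref{algo:1}, with the piece $\NN$ removed from
$M$, to the problem
\begin{equation}
\underset{x\in\HH}{\mathrm{minimize}}\;\;
\frac12|Tx-r_1|+\frac12\tv(x)+\frac12\|x\|^2.
\end{equation}
Then $(v_n)_{n\in\NN}$ fails to converge strongly in every exact run with
$v_0=(-1,0)$, $\gamma_n\in[\varepsilon,2-\varepsilon]$, and
$\lambda_n\in[\varepsilon,1]$.
\end{corollary}

\begin{proof}
Let $\overline z$ be the datum provided by Theorem~\ref{t:weak} for the
parameters $\varepsilon/2$ and $\delta=1/2$. Set
$T=\scal{\cdot}{\overline z}$ and $r_1=1+\sqrt{|\Omega|}$. Then
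$\|L\|\leq1$, so the steps are admissible. Write $v_n=(v_{1,n},v_{2,n})$.
If $v_{1,n}=-1$, then $x_n=(\overline z-\nabla^*v_{2,n})/2$. Hence
$Tx_n\leq r_1$, and so $v_{1,n+1}=-1$. By induction,
$(v_{2,n})_{n\in\NN}$ is an exact run on Problem~\ref{prob:1} with datum
$\overline z$, initial point $0$, and steps
$\gamma_n/2\in[\varepsilon/2,1]$. By Theorem~\ref{t:weak}, it does not
converge strongly.
\end{proof}

\end{document}
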